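\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\bn}{\pmb{n}}
\newcommand{\bi}{\pmb{i}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\begin{center}
{\LARGE\bf A Cube Law for Analytic Bias Reduction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~The analytic estimate of Withers and Nadarajah for a smooth functional $T(F)$ consists of the first $p$ terms of a factorial series in the sample size $n$. For fixed $p$ its bias is $O(n^{-p})$. We ask how far the series should be taken, and whether any other estimate does better. Bias and variance are measured in the worst case over all distributions on the sample space.

Suppose that for every $n$ some estimate, however large its variance, has bias at most $e^{-\alpha n}$, where $0<\alpha\leq 1$. We show that about $c\alpha^3n$ terms of the series give an asymptotically efficient estimate with bias $O(e^{-c\alpha^3n})$. On an infinite sample space the cube cannot be improved. There is a functional satisfying the hypothesis for which, when $n$ is large, every estimate with bias below $e^{-C_0\alpha^3n}$ has exponentially large variance. Here $c$ and $C_0$ are absolute constants, whose best values we do not determine. The iterated bootstrap can need exponentially many iterations to match the series.

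The upper bound extends to biases $\exp(-\alpha n^\gamma)$ with $0<\gamma\leq1$, and to $k$ samples. So does the lower bound, if the samples have comparable sizes. The key to the upper bound is that, for a polynomial functional, the series is a Dirichlet process mean continued to the negative precision $-n$.

\section{Introduction and Summary}

Let $F=(F_1,\ldots,F_k)$, where $F_j$ is an unknown distribution on a Borel subset $\cX_j$ of a Euclidean space. We wish to estimate a real functional $T(F)$ from independent samples of sizes $\bn=(n_1,\ldots,n_k)$, with empirical distributions $\hF$. For one sample the {\it $S$ estimate} of Withers and Nadarajah (2009, 2010) is
\begin{equation}
S_{np}(\hF)=\sum_{i=0}^{p-1}S_i(\hF)/(n-1)_i, \label{Sone}
\end{equation}
where $(a)_i=a(a-1)\cdots(a-i+1)$, $S_0=T$, and $S_i$ is built from the von Mises derivatives of $T$ of order at most $2i$. It has a $k$-sample version $S_{\bn p}(\hF)$. Both are defined in Section 2.

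Withers and Nadarajah obtain (\ref{Sone}) by truncating an infinite series, which they call an unbiased estimate. Unless $T$ is a polynomial this description is formal. The denominators vanish for $i\geq n$, and only polynomials have unbiased estimates (Halmos, 1946). This leaves a natural question. How close to unbiased does the series come when $p$ is chosen well, and can a usable estimate come closer?

Most work on bias reduction keeps the order fixed. Examples are the iterated bootstrap of Hall and Martin (1988), its high dimensional theory in Koltchinskii and Zhilova (2021), and the $U$-statistic expansions of Zhou, Li and Zhang (2021). Jiao and Han (2020) compared the jackknife, the bootstrap and Taylor corrections for binomial data, and found that unlimited bootstrap iteration can make the bias diverge. The closest results for growing order that we know are the following. Sch\"afer (2024) showed that the iterated bootstrap converges at a uniform linear rate, in a norm on the coefficients, for moment polynomials of order $m$ when $n$ is at least a multiple of $m^2$. He deduced superalgebraic bias for band-limited functionals. Chang and Kuchibhotla (2026) used a cross-fitted expansion of order about $\log n$ to obtain efficient estimates of Gevrey functionals of a Banach space mean. Here we seek matching upper and lower bounds for the exponent of the bias.

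Write $\|T\|=\sup_F|T(F)|$, the supremum being over all $F$. A {\it polynomial of degree $m$} is the mean of a bounded measurable function of $m$ observations from each $F_j$. Lower degrees are thus included. Set
\[
b_m(T)=\inf\{\|T-P\|:\ P\mbox{ is a polynomial of degree }m\}.
\]
This is the least worst-case bias available from samples of size $m$ when variance is ignored. (Boundedness of the estimate costs nothing. An unbounded estimate has no mean under a suitable countable mixture of empirical distributions.) For $0<\alpha\leq1$ and $0<\gamma\leq1$ let $\cC(\alpha,\gamma)$ be the class of $T$ such that
\[
b_m(T)\leq\exp(-\alpha m^\gamma)\quad\mbox{for all }m\geq1.
\]
These functionals are bounded and have von Mises derivatives of all orders. The case $\gamma=1$ corresponds to uniformly analytic functionals: see Example 6.1. Our results are expressed through
\begin{equation}
n_*=\Big(\sum_{j=1}^kn_j^{-1/2}\Big)^{-2},\qquad
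\lambda=(\alpha^3n_*^\gamma)^{1/(3-2\gamma)}. \label{lam}
\end{equation}
For one sample and $\gamma=1$ we have $\lambda=\alpha^3n$.

\medskip\noindent
{\bf Theorem 1.1}~~{\it There are constants $c,C>0$, depending only on $\gamma$, with the following property. Let $T\in\cC(\alpha,\gamma)$ and suppose that $p=\lfloor c\lambda\rfloor\geq1$. Then
\begin{equation}
\sup_F|E_FS_{\bn p}(\hF)-T(F)|\leq5e^{-p}, \label{main1}
\end{equation}
and for all values of the data
\begin{equation}
|S_{\bn p}(\hF)-T(\hF)|\leq C\alpha^{-3/\gamma}/n_*. \label{main2}
\end{equation}
Moreover, let $T_{jF}(x)$ be the influence function of $T$ with respect to $F_j$. Then for fixed $\alpha,\gamma,k$,
\begin{equation}
\sup_FE_F\Big\{S_{\bn p}(\hF)-T(F)-\sum_{j=1}^k\int T_{jF}\,d\hF_j\Big\}^2=O(n_*^{-2}). \label{main3}
\end{equation}}

So the estimate is asymptotically linear with the efficient influence function, and its variance is $O(1/n_*)$ uniformly in $F$. Our second result shows that, over the class, no estimate of reasonable variance improves on the order of the exponent in (\ref{main1}).

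\medskip\noindent
{\bf Theorem 1.2}~~{\it There is an absolute constant $C_0$ with the following property. Suppose that every $\cX_j$ is infinite. For each $\alpha,\gamma\in(0,1]$ there is $T\in\cC(\alpha,\gamma)$ such that, if $n_*\rightarrow\infty$ with the ratios $n_i/n_j$ bounded, then for all large $n_*$ every estimate $\widehat T$ with
\[
\sup_F|E_F\widehat T-T(F)|\leq e^{-C_0\lambda}
\]
has $\sup_F{\rm var}_F\,\widehat T\geq e^\lambda$.}

\medskip
Take an infinite sample space, and require the variance to stay bounded uniformly in $F$ and $\bn$. For the worst functional in the class the two theorems say the following.
\begin{itemize}
\item For one sample, an attainable bias $e^{-\alpha n}$ becomes $\exp\{-\Theta(\alpha^3n)\}$. We call this the {\it cube law}.
\item For one sample, an attainable bias $\exp(-n^\gamma)$ becomes $\exp\{-\Theta(n^{\gamma/(3-2\gamma)})\}$. For example, $\exp(-n^{1/2})$ becomes $\exp\{-\Theta(n^{1/4})\}$.
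\item For $k$ samples of comparable sizes the same holds with $n_*$ for $n$, and the constants do not depend on $k$. For $k$ samples of common size $n$ we have $n_*=n/k^2$.
\end{itemize}
In each case the $S$ estimate attains the bound, with no sample splitting or resummation. Its advantage over the bootstrap is therefore statistical as well as computational, by our third result.

\medskip\noindent
{\bf Theorem 1.3}~~{\it Let $k=1$, let the sample space be infinite, and let $0<\alpha\leq1$. There is $T\in\cC(\alpha,1)$ such that, for all $n,p\geq1$, the $p$th order iterated bootstrap estimate has worst-case bias at least
\[
\tfrac12\exp\{-\alpha(2+\sqrt{2n\log 2p}\,)\}.
\]}

The binomial model would lead one to expect a square rather than a cube. There the unbiased estimate of a Chebyshev polynomial of degree $m$ is at most $(n+1)e^{m^2/n}$ in size (Vinayak, Kong, Valiant and Kakade, 2019). Balancing this against $e^{-\alpha m}$ suggests the exponent $\alpha^2n$, which Theorem 1.2 rules out on an infinite space.

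The scale $m^3/n$ that takes over is known in quantum query complexity. Zhandry (2012) proved a bound of this order for small-range distributions, and his argument gives the case $p=k=1$ of Lemma 3.1, up to the constant. The polynomials in Section 4 and Example 6.3 borrow the idea of the collision algorithm of Brassard, H{\o}yer and Tapp (1998): draw a set of points, then amplify its mass. Sherstov (2020) gave related polynomials with small error. Our choice of signs in Section 4 is the random polynomial argument of Salem, Zygmund and Kahane: see Kahane (1985, Chapter 6). Section 2 rests on the classical observation that sampling without replacement is a P\'olya urn with a negative parameter, and on the Blaschke product bound for rational functions found in Walsh (1935).

Section 2 identifies the series with a Dirichlet mean and bounds its terms. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3. Section 6 gives examples, one of which shows that our bound on the terms is of the right order.

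We write $[a]_i=a(a+1)\cdots(a+i-1)$, and $\delta_x$ for the unit mass at $x$. For an integer vector $\bi$ we set $|\bi|=i_1+\cdots+i_k$ and $(\bn-\pmb 1)_{\bi}=\prod_j(n_j-1)_{i_j}$. We shall use Markov's inequality: an ordinary polynomial of degree $m$ bounded by 1 on $[0,1]$ has derivative bounded by $2m^2$ there. On a convex body the gradient satisfies the same bound, with 2 replaced by a constant depending on the body (Wilhelmsen, 1974).

\section{The $S$ Series as a Dirichlet Mean}

\subsection{One Sample}

The $r$th von Mises derivative of $T$ is
\begin{equation}
T_F(x_1,\ldots,x_r)=\frac{\partial^r}{\partial t_1\cdots\partial t_r}\,
T\Big(F+\sum_{l=1}^rt_l(\delta_{x_l}-F)\Big)\Big|_{t=0}. \label{der}
\end{equation}
For the functionals considered here it is symmetric, and it integrates to zero against $F$ in each variable.

Let $\tau$ be a permutation of $1,\ldots,r$ with $\ell(\tau)$ cycles. In (\ref{der}) set equal the variables belonging to the same cycle, and integrate the $\ell(\tau)$ remaining variables against $F$. Call the result $T[\tau]$. It depends on $\tau$ only through the cycle lengths, and it vanishes if $\tau$ has a fixed point. Put $V_0=T(F)$ and
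\begin{equation}
V_r(z)=\frac1{(z)_r}\sum_\tau(-1)^{r-\ell(\tau)}z^{\ell(\tau)}T[\tau]. \label{V}
\end{equation}
At $z=n$ and $F=\hF$ this is the quantity $\widehat V_r$ of Withers and Nadarajah (2009), who group the permutations by cycle type.

For $r\geq1$ only $1\leq\ell(\tau)\leq r/2$ contributes. So $V_1=0$, and for $r\geq2$ the function $V_r(z)$ is a unique linear combination of the $1/(z-1)_i$ with $r/2\leq i<r$. By definition $S_i(F)$ is the coefficient of $1/(z-1)_i$ in $\sum_rV_r(z)/r!$. For example, indexing by cycle lengths,
\[
S_1=-T[2]/2,\qquad S_2=T[3]/3+T[2,2]/8.
\]

For the rest of this section the functional is a polynomial $P(F)=\int h\,dF^m$, with $h$ bounded and symmetric. Its derivatives of order above $m$ vanish, and for $r\leq m$
\begin{equation}
P_F(x_1,\ldots,x_r)=(m)_r\int h\,d(\delta_{x_1}-F)\cdots d(\delta_{x_r}-F)\,dF^{m-r}. \label{Pder}
\end{equation}
It follows that each $P[\tau]$, and so each $S_i$, is again a polynomial of degree $m$. Also $S_i=0$ for $i\geq m$, and
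\begin{equation}
\Phi_F(z)=\sum_{r=0}^mV_r(z)/r!=\sum_{i=0}^{m-1}S_i(F)/(z-1)_i \label{Phi}
\end{equation}
is a rational function of $z$. It is finite at infinity, and its only possible poles are simple ones at $1,\ldots,m-1$.

\medskip\noindent
{\bf Lemma 2.1}~~{\it (a) If $n\geq m$, then $\Phi_{\hF}(n)$ is the $U$-statistic with kernel $h$, and so is unbiased for $P(F)$.

(b) If $D$ is a Dirichlet process with mean $F$ and precision $\theta>0$, then $\Phi_F(-\theta)=E\,P(D)$.}

\medskip\noindent
{\bf Proof}~~Let $G$ be any distribution. Writing $\delta_x=(\delta_x-G)+G$ in each argument of $h$ and using (\ref{Pder}) gives
\begin{equation}
h(x_1,\ldots,x_m)=\sum_{J\subset\{1,\ldots,m\}}P_G(x_l:l\in J)/(m)_{|J|}, \label{hoef}
\end{equation}
where the empty set contributes $P(G)$. So the $U$-statistic equals
\[
\sum_{r=0}^m\frac1{r!\,(n)_r}\sum_{i_1,\ldots,i_r\ {\rm distinct}}P_G(X_{i_1},\ldots,X_{i_r}).
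\]
This is an algebraic identity, so we may take $G=\hF$. The indicator that $i_1,\ldots,i_r$ are distinct is the sum of the signs $(-1)^{r-\ell(\tau)}$ of the permutations that leave $(i_1,\ldots,i_r)$ unchanged. Substituting this gives (a).

For (b), let $Y_1,Y_2,\ldots$ be a sample from $D$, so that $E\,P(D)=E\,h(Y_1,\ldots,Y_m)$. By Blackwell and MacQueen (1973), $Y_{l+1}$ is a fresh draw from $F$ with probability $\theta/(\theta+l)$, and is otherwise a copy of a uniformly chosen earlier term. Equivalently, one obtains $(Y_1,\ldots,Y_r)$ by choosing $\tau$ with probability $\theta^{\ell(\tau)}/[\theta]_r$ and assigning an independent draw from $F$ to each cycle. Since $(-\theta)_r=(-1)^r[\theta]_r$,
\[
E\,P_F(Y_1,\ldots,Y_r)=\sum_\tau\theta^{\ell(\tau)}P[\tau]/[\theta]_r=V_r(-\theta).
\]
Now apply (\ref{hoef}) with $G=F$, and use exchangeability. \hfill$\Box$

\medskip
Part (b) shows that $|\Phi_F|\leq\|P\|$ on the whole negative axis. We use this to bound each $S_i$ as a whole, which preserves the cancellation among its components $P[\tau]$.

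\medskip\noindent
{\bf Lemma 2.2}~~{\it For a polynomial $P$ of degree $m$ and $i\geq1$,}
\begin{equation}
\|S_i\|\leq(11m^3/i^2)^i\,\|P\|. \label{coef}
\end{equation}

\noindent
{\bf Proof}~~We may assume that $i<m$ and $\|P\|=1$. The rational function
\[
\Phi_F(w^2)\prod_{j=1}^{m-1}\frac{w-\sqrt j}{w+\sqrt j}
\]
has no pole in the closed right half plane, infinity included. Its modulus is at most 1 on the imaginary axis, and hence throughout the half plane.

Let $|z|=\rho=4m^3/i^2$. Then $\rho\geq4m$, so $u_j=(j/\rho)^{1/2}\leq1/2$ for $j<m$. Also $\sum_{j<m}u_j\leq\frac23m^{3/2}\rho^{-1/2}=i/3$. Since $\log\{(1+u)/(1-u)\}$ is convex on $[0,1/2]$, it is at most $u\log9$ there. Taking $w$ to be a square root of $z$ in the right half plane, we get
\[
|\Phi_F(z)|\leq\prod_{j<m}\frac{1+u_j}{1-u_j}\leq9^{i/3}.
\]

The ratio $(z-1)_{i-1}/(z-1)_l$ is a polynomial if $l<i$, is $1/(z-i)$ if $l=i$, and is $O(z^{-2})$ at infinity if $l>i$. So by (\ref{Phi}),
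\begin{equation}
S_i(F)=\mbox{the sum of the residues of }\Phi_F(z)(z-1)_{i-1}. \label{res}
\end{equation}
All the poles lie inside $|z|=\rho$. Integrating round this circle, and using $i\leq\rho/4$, gives
\[
|S_i(F)|\leq\rho(5\rho/4)^{i-1}9^{i/3}\leq(5\cdot9^{1/3}m^3/i^2)^i.
\]
Finally $5\cdot9^{1/3}<11$. \hfill$\Box$

\medskip
The geometric mean of $1-1/n,\ldots,1-i/n$ decreases with $i$. At $i=n-1$ it is $(n!/n^n)^{1/(n-1)}\geq1/e$. So $(n-1)_i\geq(n/e)^i$, and
\begin{equation}
\|S_i\|/(n-1)_i\leq\{30m^3/(i^2n)\}^i\,\|P\|\qquad(1\leq i<n). \label{term1}
\end{equation}

\subsection{More than One Sample}

The coefficient $S_{\bi}$ is obtained by applying the linear operation $T\mapsto S_{i_j}$ to the $j$th argument, for $j=1,\ldots,k$. The $k$-sample $S$ estimate is
\[
S_{\bn p}(\hF)=\sum_{i=0}^{p-1}S_i^{\bn}(\hF),\qquad
S_i^{\bn}(F)=\sum_{|\bi|=i}S_{\bi}(F)/(\bn-\pmb1)_{\bi}.
\]
In the last sum we omit any $\bi$ having some $i_j\geq n_j$. This does not affect $S_{\bn p}$ when $p\leq n_*$, because $n_*\leq\min_jn_j$.

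Let $P$ be a polynomial of degree $m$. The operations for different $j$ act on different arguments of its kernel, so they commute and preserve the degree. Applying Lemma 2.1(a) to one sample at a time shows that
\begin{equation}
\sum_{i\geq0}E_FS_i^{\bn}(\hF)=P(F)\qquad\mbox{if }m\leq\min_jn_j. \label{exact}
\end{equation}
Applying (\ref{term1}) to one argument at a time gives, for $i\geq1$,
\[
\|S_i^{\bn}\|\leq\|P\|\,(30m^3/i^2)^i\sum_{|\bi|=i}\Big\{\prod_j(i/i_j)^{i_j}n_j^{-i_j/2}\Big\}^2,
\]
where a factor with $i_j=0$ is read as 1. Now $\prod_j(i/i_j)^{i_j}\leq e^i\,i!/(i_1!\cdots i_k!)$. We bound the sum of squares by the square of the sum and use the multinomial theorem. Since $30e^2<222$, the result is
\begin{equation}
\|S_i^{\bn}\|\leq\{222m^3/(i^2n_*)\}^i\,\|P\|\qquad(i\geq1). \label{termk}
\end{equation}

\section{The Truncated $S$ Estimate}

We first bound the bias for a polynomial. Its degree is allowed to exceed the sample sizes.

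\medskip\noindent
{\bf Lemma 3.1}~~{\it For a polynomial $P$ of any degree $m$, and $1\leq p\leq n_*$,}
\[
\sup_F|E_FS_{\bn p}(\hF)-P(F)|\leq2\{1000m^3/(p^2n_*)\}^p\,\|P\|.
\]

\noindent
{\bf Proof}~~Take $\|P\|=1$ and put $x=222m^3/(p^2n_*)$.

Suppose that $x\leq1/2$. Then either $m\leq p\leq n_*$, or $m<m^3/p^2\leq n_*$. So (\ref{exact}) applies, and by (\ref{termk}) the bias is at most $\sum_{i\geq p}x^i\leq2x^p$.

Suppose that $x>1/2$. For $1\leq i<p$ we have $x^i\leq2^{-i}(2x)^p$ and $(p/i)^{2i}\leq e^{2p/e}$. Bounding $P(F)$ and each term of the estimate separately, we find that the bias is at most
\[
2+\sum_{i=1}^{p-1}x^i(p/i)^{2i}\leq2+(2e^{2/e}x)^p\leq2(4.2x)^p.
\]
Since $4.2\times222<1000$, the lemma follows in both cases. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem 1.1}~~In this proof $m$ runs through $1,2,4,8,\ldots$. Choose polynomials $Q_m$ of degree $m$ with $\|T-Q_m\|\leq1.05\exp(-\alpha m^\gamma)$. Then
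\begin{equation}
T=Q_1+\sum_mP_m,\qquad P_m=Q_{2m}-Q_m,\qquad\|P_m\|\leq2.1\exp(-\alpha m^\gamma). \label{dec}
\end{equation}

The function of $t$ in (\ref{der}) is defined on a simplex, or on a product of simplices if $k>1$. For $P_m$ it is an ordinary polynomial of degree at most $2km$. By Markov's inequality its derivatives of order $r$ are $O(m^{2r}\|P_m\|)$, uniformly in $t$, $F$ and the points $x_l$. So (\ref{dec}) may be differentiated term by term. In particular $T$ has bounded von Mises derivatives of each order, and its $S$ estimate is the sum of the $S$ estimates of the terms of (\ref{dec}). The $S$ estimate of $Q_1$ is $Q_1(\hF)$, which is unbiased.

For $i\geq1$ we have $m^{3i}\leq\frac87\int_{m/2}^m3it^{3i-1}dt$. Hence
\begin{align}
\sum_mm^{3i}\|P_m\|&\leq2.4\int_0^\infty3it^{3i-1}e^{-\alpha t^\gamma}dt\nonumber\\
&=2.4\,\Gamma(1+3i/\gamma)\,\alpha^{-3i/\gamma}
\leq2.4\,\{3i/(\alpha\gamma)\}^{3i/\gamma}. \label{mom}
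\end{align}
Put $\kappa=3/\gamma-2\geq1$ and $K=8000(3/\gamma)^{3/\gamma}$. By (\ref{lam}), $\lambda^\kappa=\alpha^{3/\gamma}n_*$. Apply (\ref{termk}) and Lemma 3.1 to $P_m$, which has degree $2m$, and sum using (\ref{mom}). For $i\geq1$ and every $1\leq p\leq n_*$ this gives
\begin{equation}
\|S_i^{\bn}\|\leq3\{K(i/\lambda)^\kappa\}^i,\qquad
\sup_F|E_FS_{\bn p}(\hF)-T(F)|\leq5\{K(p/\lambda)^\kappa\}^p. \label{allp}
\end{equation}

Take $c=(eK)^{-1/\kappa}$ and $p=\lfloor c\lambda\rfloor\geq1$. Then $\lambda\geq1$. Since $\alpha\leq1$ and $\gamma\leq1$, it follows that $n_*\geq1$ and $p\leq\lambda\leq n_*$. Also $K(i/\lambda)^\kappa\leq1/e$ for $i\leq p$. So (\ref{allp}) gives (\ref{main1}). It also gives
\[
\sum_{i=1}^{p-1}\|S_i^{\bn}\|\leq3K\lambda^{-\kappa}\sum_{i\geq1}i^\kappa e^{1-i},
\]
which is (\ref{main2}).

By (\ref{main2}) it suffices to prove (\ref{main3}) with $T(\hF)$ in place of $S_{\bn p}(\hF)$. We use the Hoeffding decomposition of $T(\hF)$ as a function of all the observations. Write $\widetilde T(F)=E_FT(\hF)$. The constant term is $\widetilde T(F)$, and the linear term of an observation $x$ in the $j$th sample is $\widetilde T_{jF}(x)/n_j$.

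Now $\widetilde T-T=\sum_m(\widetilde P_m-P_m)$. Each $\widetilde P_m-P_m$ is a polynomial of degree $2m$, and its norm is $O(m^3\|P_m\|/n_*)$ by Lemma 3.1 with $p=1$. By Markov's inequality and (\ref{dec}), both $\widetilde T-T$ and $\widetilde T_{jF}(x)-T_{jF}(x)$ are uniformly $O(1/n_*)$. So the constant and linear terms differ from $T(F)+\sum_j\int T_{jF}\,d\hF_j$ by $O(1/n_*)$.

The total variance of the remaining terms is at most the sum, over pairs of observations, of the mean square of the mixed second difference obtained by replacing them with independent copies. The second derivatives of $T$ are bounded. So for observations from samples $a$ and $b$ this difference is $O\{1/(n_an_b)\}$. The sum is therefore $O\{\sum_{a,b}1/(n_an_b)\}=O(n_*^{-2})$. \hfill$\Box$

\section{A Lower Bound for Every Estimate}

Let $\cZ$ be a set of $2d$ points of a sample space, labelled $(a,\pm1)$ for $1\leq a\leq d$. For $\sigma\in\{-1,1\}^d$ let $F_\sigma$ be uniform on the $d$ points $(a,\sigma_a)$. For $A\subset\{1,\ldots,d\}$ and a vector $v$, write $v^A=\prod_{a\in A}v_a$ and $v(A)=\sum_{a\in A}v_a$.

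A sample much smaller than $d$ carries very little information about an interaction of high order among the $\sigma_a$. We construct a bounded polynomial, of degree only $2r^{2/3}d^{1/3}$, which equals a pure interaction of order $r$ on the family $F_\sigma$.

\medskip\noindent
{\bf Lemma 4.1}~~{\it Let $r\geq1$, let $L\geq3$ be odd, and let $d=rL^3$. There are a one-sample polynomial $P$ of degree $2rL$, signs $\varepsilon_A=\pm1$ and a number $\eta\geq2^{-r}/(4d)$ such that $|P(F)|\leq F(\cZ)$ for all $F$, and
\[
P(F_\sigma)=\eta Y(\sigma),\qquad Y(\sigma)=\binom dr^{-1/2}\sum_{|A|=r}\varepsilon_A\sigma^A.
\]}

\noindent
{\bf Proof}~~Put $s=rL$ and
\[
\psi(t)=\Big\{\frac{\sin(L\arcsin\sqrt t)}{L\sqrt t}\Big\}^r.
\]
Since $L$ is odd, $\psi$ is a polynomial in $t$ of degree $r(L-1)/2$. Since $1\leq L\arcsin(1/L)\leq\pi/2$, it satisfies
\begin{equation}
t^r\psi(t)^2\leq L^{-2r}\quad(0\leq t\leq1),\qquad\psi(L^{-2})\geq(\sin1)^r. \label{psi}
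\end{equation}
Let $q_a$ and $y_a$ be the sum and the difference of the masses that $F$ gives to $(a,1)$ and $(a,-1)$. Below, $A$ and $B$ range over the subsets of $\{1,\ldots,d\}$ of sizes $r$ and $s$. Define
\[
W_A(F)=(r!\,d^r)^{1/2}\,y^A\sum_{B\supset A}(s-r)!\,q^{B\setminus A}\,\psi(q(B)).
\]
Its degree is at most $s+r(L-1)/2\leq2rL-1$.

The weights $(s-r)!\,q^{B\setminus A}$ sum to at most 1, and $|y_a|\leq q_a$. So by the Cauchy--Schwarz inequality,
\[
\sum_AW_A^2\leq r!\,d^r\sum_B(s-r)!\,q^B\,\psi(q(B))^2\sum_{A\subset B}q^A.
\]
By Maclaurin's inequality the inner sum is at most $\binom sr\{q(B)/s\}^r$. Using (\ref{psi}) and $d=sL^2$, we obtain for every $F$
\begin{equation}
\sum_AW_A(F)^2\leq\Big(\frac d{sL^2}\Big)^r\sum_Bs!\,q^B\leq1. \label{sos}
\end{equation}

At $F_\sigma$ we have $q_a=1/d$, $y_a=\sigma_a/d$ and $q(B)=L^{-2}$. So $W_A(F_\sigma)=\omega\sigma^A$, where $\omega=(r!\,d^r)^{1/2}(d-r)_{s-r}\,d^{-s}\psi(L^{-2})$. Now $(d)_s/d^s\geq(1-L^{-2})^{rL}\geq(1-1/L)^r\geq(2/3)^r$. Hence
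\begin{equation}
\binom dr^{1/2}\omega\geq\frac{(d)_s}{d^s}\,\psi(L^{-2})\geq\big(\tfrac23\sin1\big)^r\geq2^{-r}. \label{size}
\end{equation}

Let $Q=\sum_A\varepsilon_AW_A$, where the $\varepsilon_A$ are independent fair signs. This is an ordinary polynomial of degree at most $d$ in the vector $v$ of the $2d$ point masses, which ranges over the simplex $v\geq0$, $\sum v_l\leq1$. Apply Markov's inequality on the segments from $v$ to the $l$th unit vector and from $v$ to the origin, and subtract. This shows that $|\partial Q/\partial v_l|\leq4d^2\|Q\|$. So rounding every coordinate down to a multiple of $1/(16d^3)$ changes $Q$ by at most $\|Q\|/2$.

Since $d\geq27$, there are at most $(16d^3+1)^{2d}\leq d^{8d}$ rounded vectors. At each of them, (\ref{sos}) and Hoeffding's inequality give $\Pr(|Q|>2d)\leq2e^{-2d^2}$. As $2d^{8d}e^{-2d^2}<1$, some choice of signs has $|Q|\leq2d$ at all of them, and hence $\|Q\|\leq4d$. For this choice take $P(F)=F(\cZ)Q(F)/(4d)$. The bound on $\eta$ follows from (\ref{size}). \hfill$\Box$

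\medskip\noindent
{\bf Proof of Theorem 1.2}~~We make no attempt to keep the constants small. Put $H=e^{40}$ and $w_j=(n_*/n_j)^{1/2}$, so that $\sum_jw_j=1$. Call $\bn$ {\it admissible} if $\lambda w_j\geq1$ for all $j$. If the ratios $n_i/n_j$ are bounded, this holds once $n_*$ is large. It implies that $1\leq\lambda\leq n_*\leq n_j$.

\medskip\noindent
{\it Choice of parameters.} For admissible $\bn$ let $r_j=\lceil H\lambda w_j\rceil$. Then
\[
r_j\leq2H\lambda w_j\leq2Hn_j,\qquad H\lambda\leq\sum_jr_j\leq2H\lambda.
\]
So $\xi_j=(16Hn_j/r_j)^{1/3}\geq2$. The least odd integer $L_j\geq\xi_j$ therefore satisfies $3\leq L_j\leq2\xi_j$. With $d_j=r_jL_j^3$ we have
\begin{equation}
16Hn_j\leq d_j\leq128Hn_j. \label{dj}
\end{equation}
Put $m_{\bn}=16H(\lambda^2n_*)^{1/3}$. Since $n_jr_j^2\leq4H^2\lambda^2n_*$, and since $\alpha(\lambda^2n_*)^{\gamma/3}=\lambda$ by (\ref{lam}),
\begin{equation}
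2r_jL_j\leq4(16Hn_jr_j^2)^{1/3}\leq m_{\bn},\qquad\alpha m_{\bn}^\gamma\leq16H\lambda. \label{mn}
\end{equation}

\noindent
{\it The functional.} For each $j$ choose disjoint sets $\cZ_{\bn j}\subset\cX_j$ of $2d_j$ points, one for each admissible $\bn$. Let $P_{\bn j}$, $Y_j$ and $\eta_j$ be given by Lemma 4.1 for $r_j$, $L_j$ and $\cZ_{\bn j}$. Define
\begin{equation}
T(F)=\sum_{\bn\ {\rm admissible}}e^{-16H\lambda(\bn)}\prod_{j=1}^kP_{\bn j}(F_j). \label{hard}
\end{equation}
The absolute values of the products sum to at most $\sum_{\bn}F_1(\cZ_{\bn1})\leq1$. So $\|T\|\leq1$.

Admissibility means that $n_j\leq\lambda^2n_*$ for all $j$. So for each $m$ only finitely many terms have $m_{\bn}\leq m$. By (\ref{mn}) they form a polynomial of degree $m$, and the other terms sum to at most $\exp(-\alpha m^\gamma)$ in absolute value. Hence $T\in\cC(\alpha,\gamma)$.

\medskip\noindent
{\it The information in the data.} Fix an admissible $\bn$. Let $\sigma^{(1)},\ldots,\sigma^{(k)}$ be independent uniform sign vectors. Let $F_j=F_{\sigma^{(j)}}$, supported on $\cZ_{\bn j}$, and draw the data from this random $F$. Below, $E$ averages over both the signs and the data. Put $Y=\prod_jY_j(\sigma^{(j)})$, so that $EY^2=1$.

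All terms of (\ref{hard}) but one vanish at $F$. So by (\ref{dj}),
\begin{equation}
E\{YT(F)\}=e^{-16H\lambda}\prod_j\eta_j\geq\frac{e^{-16H\lambda}\,2^{-2H\lambda}}{\prod_j(512Hn_j)}\geq2e^{-18H\lambda} \label{signal}
\end{equation}
for large $n_*$, because $\lambda$ grows like a power of $n_*$.

The $j$th sample reveals $\sigma^{(j)}_a$ for $a$ in a random set $I_j$, and reveals nothing about the other signs. The set $I_j$ consists of the values of $n_j$ uniform draws from $1,\ldots,d_j$, and it is independent of the signs. So $E(Y_j\mid{\rm data})$ is the part of $Y_j$ with $A\subset I_j$. By orthogonality its mean square is $\Pr(A\subset I_j)$, for any fixed $A$ of size $r_j$. This is at most $(n_j/d_j)^{r_j}$. By (\ref{dj}) and the independence of the samples,
\begin{equation}
E\{E(Y\mid{\rm data})^2\}\leq(16H)^{-\sum_jr_j}\leq e^{-40H\lambda}. \label{info}
\end{equation}

Take $C_0=18H$, and let $\widehat T$ have bias at most $e^{-C_0\lambda}$ at every $F$. Then $|E_F\widehat T|\leq2$ for every $F$. If $E\widehat T^2$ is infinite there is nothing to prove. Otherwise (\ref{signal}), the bound $E|Y|\leq1$ and (\ref{info}) give
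\[
e^{-18H\lambda}\leq E(Y\widehat T)=E\{E(Y\mid{\rm data})\widehat T\}\leq e^{-20H\lambda}(E\widehat T^2)^{1/2}.
\]
So $E_F\widehat T^2\geq e^{4H\lambda}$ for some $F$. At this $F$ the variance is at least $e^{4H\lambda}-4\geq e^\lambda$. \hfill$\Box$

\section{Number of Bootstrap Iterations Required}

Let $k=1$ and write $\mathcal ET(F)=E_FT(\hF)$. The $p$th order iterated bootstrap estimate, computed without Monte Carlo error, is $\sum_{i<p}(I-\mathcal E)^iT$ evaluated at $\hF$. Its bias is $-(I-\mathcal E)^pT(F)$. This operator form is used by Jiao and Han (2020) and by Sch\"afer (2024), whose analysis also turns on the eigenvalues $(n)_m/n^m$ below.

\medskip\noindent
{\bf Proof of Theorem 1.3}~~Choose disjoint sets $\cZ_m$ of $m$ points, for $m\geq1$. Put
\[
P_m(F)=m^m\prod_{x\in\cZ_m}F(\{x\}),\qquad T=\sum_{m\geq1}e^{-\alpha m}P_m.
\]
By the inequality of arithmetic and geometric means, $0\leq P_m(F)\leq F(\cZ_m)$. So $\sum_mP_m\leq1$ and $T\in\cC(\alpha,1)$.

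The factorial moments of the multinomial distribution give $\mathcal EP_m=\{(n)_m/n^m\}P_m$. If $F$ is uniform on $\cZ_m$, then $P_m(F)=1$ and all the other $P_l$ vanish. So the bias at this $F$ has size
\[
e^{-\alpha m}\{1-(n)_m/n^m\}^p.
\]
Take $m=1+\lceil\sqrt{2n\log2p}\,\rceil$. Then $(n)_m/n^m\leq e^{-m(m-1)/(2n)}\leq1/(2p)$, so the bias is at least $e^{-\alpha m}/2$. \hfill$\Box$

\medskip
For this functional and large $n$, the bootstrap can match the bound (\ref{main1}) only if the logarithm of its order is at least a constant multiple of $\alpha^4n$. The $S$ estimate achieves that bound with order $\lfloor c\alpha^3n\rfloor$.

\section{Examples}

We take $k=1$ throughout. The $S$ estimate is linear in $T$, so Theorem 1.1 applies to constant multiples of members of $\cC(\alpha,\gamma)$, with the bounds scaled accordingly.

\medskip\noindent
{\bf Example 6.1}~~Call $T$ {\it uniformly analytic} if there are $M,a>0$ such that, for all $F$ and $G$, the function $f(t)=T(G+t(F-G))$ satisfies
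\[
|f^{(r)}(t)|\leq M\,r!\,a^r\quad(0\leq t\leq1),\qquad f^{(r)}(0)=\int T_G(x_1,\ldots,x_r)\,dF^r
\]
for every $r\geq0$, each $T_G(x_1,\ldots,x_r)$ being bounded and measurable.

For such a functional, $f$ extends holomorphically to the set $\Omega$ of points within distance $1/(2a)$ of $[0,1]$, and $|f|\leq2M$ there. We use the classical method of continuing a power series by conformal mapping. Let $\phi$ map the unit disc conformally onto $\Omega$, with $\phi(0)=0$ and $\phi(u)=1$, where $0<u<1$. Fix $G$ and expand $f(\phi(w))=\sum_lg_l(F)w^l$. Each $g_l$ is a fixed linear combination of $f(0),\ldots,f^{(l)}(0)$, so its real part is a polynomial of degree $l$ in $F$. By Cauchy's inequality $|g_l|\leq2M$. Since $T=\sum_lg_lu^l$,
\[
b_m(T)\leq2Mu^{m+1}/(1-u).
\]

Conversely, suppose that $T$ is bounded and $b_m(T)=O(e^{-\alpha m})$. Then every $f$ is approximated on $[0,1]$ by ordinary polynomials at this rate. Bernstein's theorem extends $f$ to a fixed ellipse, with a bound free of $F$ and $G$. The formula for $f^{(r)}(0)$ follows by differentiating (\ref{dec}) term by term.

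So for bounded $T$ the following are equivalent:
\begin{itemize}
\item some sequence of estimates has exponentially small worst-case bias;
\item $T$ is uniformly analytic;
\item for some $\epsilon>0$ the $S$ estimate of order $\lfloor\epsilon n\rfloor$ has exponentially small worst-case bias and satisfies (\ref{main3}). \hfill$\Box$
\end{itemize}

\noindent
{\bf Example 6.2}~~Let $T(F)=g(U(F))$, where $U$ is a polynomial of degree $l$ with values in $[-1,1]$. Suppose that $g$ is holomorphic and bounded inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho>1$. By Bernstein's theorem $b_m(T)=O(\rho^{-m/l})$. So Theorem 1.1 applies with $\gamma=1$ and $\alpha=\min(1,l^{-1}\log\rho)$. After rescaling, this covers $(\sigma^2+\epsilon)^{1/2}$ for bounded data with variance $\sigma^2$, where $\epsilon>0$. It does not cover $\sigma$ itself, which is not analytic at the degenerate distributions.

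Similarly, let $T(F)=\mu_1/\mu_2$ be the ratio of the marginal means of data in $[-1,1]\times[1,b]$, where $b>1$. The Chebyshev series of $1/x$ on $[1,b]$ converges geometrically with ratio $(\sqrt b-1)/(\sqrt b+1)$, so we may take $\alpha=b^{-1/2}$. The $S$ estimate of order $\lfloor cb^{-3/2}n\rfloor$ is then efficient, with bias $O\{\exp(-cb^{-3/2}n)\}$. Theorem 1.2 concerns the worst functional in a class, and we do not claim that this exponent is the best one for the ratio. \hfill$\Box$

\medskip\noindent
{\bf Example 6.3}~~We show that Lemma 2.2 has the right order, and that the coefficients can grow as fast as our bounds allow. Let the sample space be the real line. The shifted Chebyshev polynomial of degree $m$ is
\[
\chi_m(t)=\cos\{m\arccos(1-2t)\}=\sum_{l=0}^m(-1)^la_lt^l,\qquad a_l=\frac m{m+l}\binom{m+l}{2l}4^l.
\]
Define
\[
P_m(F)=E_F\big[\,I(X_1,\ldots,X_m\mbox{ are distinct})\,\chi_m\big(F(\{X_1,\ldots,X_m\})\big)\big],
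\]
where $I$ is the indicator function. This is a polynomial of degree $2m$ with $\|P_m\|\leq1$.

Let $F$ have no atoms. In the urn of Lemma 2.1, the probability that the first $m$ draws are fresh and the next $l$ are copies is $\theta^m[m]_l/[\theta]_{m+l}$. So Lemma 2.1(b) gives
\[
\Phi_F(z)=\sum_{l=0}^ma_l\,[m]_l\,z^m/(z)_{m+l},
\]
first for $z<0$ and hence identically. By (\ref{res}), the $l$th term contributes to $S_i(F)$ the product of $a_l[m]_l$ and the divided difference of $z^{m-1}$ at the nodes $i,\ldots,m+l-1$. This divided difference is nonnegative, it is read as zero if there are no nodes, and it equals 1 if $l=i$. So $S_i(F)\geq0$ for all $i\geq1$, and
\[
S_i(F)\geq a_i[m]_i\geq\tfrac12(m^3/i^2)^i\qquad(1\leq i\leq m).
\]

Now let $T=\sum_{m\geq1}\exp\{-\alpha(2m)^\gamma\}P_m/\{m(m+1)\}$, which lies in $\cC(\alpha,\gamma)$. Keep only the term with $m=\lceil(i/\alpha)^{1/\gamma}\rceil$, for which $m\geq i$ and $\alpha(2m)^\gamma\leq4i$. For large $i$ this gives the first of the inequalities
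\[
(e^{-5}\,i^\kappa\alpha^{-3/\gamma})^i\leq S_i(F)\leq3(K\,i^\kappa\alpha^{-3/\gamma})^i,
\]
where $\kappa$ and $K$ are as in Section 3. The second follows from (\ref{coef}) and (\ref{mom}), and it holds throughout $\cC(\alpha,\gamma)$. In particular, for $\gamma=1$ the worst-case size of the $i$th coefficient is $i!\,\{\Theta(\alpha^{-3})\}^i$ as $i\rightarrow\infty$. \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. {\it Annals of Statistics}, {\bf 1}, 353--355.
\item Brassard, G., H{\o}yer, P. and Tapp, A. (1998). Quantum cryptanalysis of hash and claw-free functions. In {\it LATIN '98}, 163--169. Springer, Berlin.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
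\item Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. {\it Biometrika}, {\bf 75}, 661--671.
\item Halmos, P. R. (1946). The theory of unbiased estimation. {\it Annals of Mathematical Statistics}, {\bf 17}, 34--43.
\item Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. {\it IEEE Transactions on Information Theory}, {\bf 66}. arXiv:1709.06183.
\item Kahane, J.-P. (1985). {\it Some Random Series of Functions}, second edition. Cambridge University Press.
\item Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 57}. arXiv:1810.02767.
\item Sch\"afer, F. (2024). M\"obius inversion and the iterated bootstrap. arXiv:2408.05826.
\item Sherstov, A. A. (2020). Algorithmic polynomials. {\it SIAM Journal on Computing}, {\bf 49}, 1173--1231.
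\item Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. In {\it Proceedings of the 36th International Conference on Machine Learning}.
\item Walsh, J. L. (1935). {\it Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.
\item Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. {\it Journal of Approximation Theory}, {\bf 11}, 216--220.
\item Withers, C. S. and Nadarajah, S. (2009). Analytic bias reduction for $k$-sample functionals. arXiv:0903.2889.
\item Withers, C. S. and Nadarajah, S. (2010). Nonparametric estimates of low bias. arXiv:1008.0127.
\item Zhandry, M. (2012). How to construct quantum random functions. In {\it Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science}, 679--687.
\item Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
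\end{list}

\end{document}
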